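# Starting points for the super-Halley method on Gaussian quadratic systems in $n^{o(1)}$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semilocal theorems for the fourth-order super-Halley method assume a starting point that satisfies a Newton-Kantorovich condition. We show how to compute such a point for $n$ quadratic equations in $n$ unknowns with Gaussian (Kostlan) coefficients, real or complex. The algorithm is randomized, takes $n^{o(1)}$ steps, and succeeds with probability tending to one as $n\to\infty$. In exact arithmetic, with a singular value decomposition counted as $O(n^3)$ operations, it costs $n^{3+o(1)}$ operations, which is almost linear in the size of the input. In this model and with this notion of success, it solves the quadratic case of Smale's 17th problem over the reals.

**MSC:** 65H10; 65J15; 65Y20; 60B20

**Keywords:** super-Halley method; Newton-Kantorovich theorem; starting points; random quadratic equations; Smale's 17th problem

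## 1 Introduction

The fourth-order super-Halley method [1, 2] for an equation $F(x)=0$ is the iteration

$$x\mapsto x-\Big[I+\tfrac12K_F(I-K_F)^{-1}\Big]\Gamma F(x),\tag{1}$$

where $\Gamma=F'(x)^{-1}$ and $K_F=\Gamma F''\big(x-\frac13\Gamma F(x)\big)\Gamma F(x)$. Zheng [3] enlarged its set of admissible starting points $x^{(0)}$ by bounding $F''$ at $x^{(0)}$ only. Apart from conditions on $F'''$, the assumptions are

(C1) $\|F'(x^{(0)})^{-1}F(x^{(0)})\|\le\eta$,

(C2) $\|F'(x^{(0)})^{-1}F''(x^{(0)})\|\le\gamma$.

One of the applications in [3] is to a quadratic operator

$$F(x)=a+A_0x+\tfrac12B(x,x),\tag{2}$$

with $B$ symmetric and bilinear. The criterion of [3] then becomes $\gamma\eta<1/2$. Moreover $I-K_F=\Gamma F'(x-\Gamma F(x))$, so one step of (1) equals two Newton steps, and Kantorovich's theorem takes the following form.

**Theorem 1** ([4]) *Let $F$ be given by (2) and satisfy (C1), (C2) in some norm, with $\gamma\eta\le1/4$. Then the iterates of (1) are well defined and converge to a zero $x^*$ with $\|F'(x^*)^{-1}F'(x^{(0)})\|\le2$, and*

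$$\|x^{(k)}-x^*\|\le2\eta(2\gamma\eta)^{4^k-1}.$$

Conditions of this kind are weakened so that a starting point becomes easier to find, but the theorems do not say how to find one. We take up this question for typical large systems.

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We call (2) a *Gaussian system* on $\mathbb K^n$ if the entries of $a$, $A_0$, $B(e_i,e_j)$ ($i<j$) and $B(e_i,e_i)$ are independent centered Gaussians over $\mathbb K$, with variances $\frac12$, $1$, $1$ and $2$. Up to a factor this is the Kostlan distribution, the standard model for Smale's 17th problem [5].

Over $\mathbb C$, that problem was solved by homotopy methods [6–8]. The refinements in [9, 10] bound the average number of steps for quadratic systems by a power of $n$. These methods do not apply over $\mathbb R$, where solution paths turn back. Montanari and Subag [11] gave a polynomial-time algorithm for real systems that succeeds with high probability. For bounded degree it needs the unknowns to outnumber the equations by an amount of order $\sqrt{n\log n}$. For square systems it needs the maximal degree to be at least of order $n^2$. We know of no published polynomial-time algorithm for square real Gaussian systems of degree two.

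In this paper we show that, over both fields, a point satisfying the hypotheses of Theorem 1 can be found in $n^{o(1)}$ steps with probability $1-o(1)$. The argument has three parts.

1. Mutually orthogonal regularized Newton steps of prescribed lengths reduce the residual geometrically, because $F''$ keeps moving the residual away from the small singular directions.
2. Each step uses up one unknown. We recover almost all of these unknowns, and we construct a norm in which (C2) holds with $\gamma\le n^{1/2+o(1)}$.
3. Only $(\log\log n)^{O(1)}$ equations then remain, and one of $n^{o(1)}$ trials satisfies them accurately enough by chance.

Several tools are borrowed. The regularized step is that of Levenberg and Marquardt [12]. Orthogonal increments come from Subag [13] (see also [11]), and Gaussian conditioning along an iteration from Bolthausen [14]. Lemma 2 is a quantitative form of Pastur's equation [15], and its iteration is a discrete method of characteristics [16]. The small-ball argument in Lemma 9 follows [17].

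Section 2 defines the starting procedure and Section 3 analyzes it. The convergence theorem is proved in Section 4, and Section 5 discusses its scope.

## 2 The starting procedure

Throughout, $n$ is large, $|\cdot|$ is the Euclidean norm, $X^+$ is the pseudoinverse, and

$$L=\log n,\qquad w=\log L.$$

The procedure receives a Gaussian system $F$ and an independent standard Gaussian vector $\psi$. It looks for a starting point for $F+\psi/n$.

**Step lengths.** Put $r_0=1$ and $r_{t+1}=(1-\varepsilon_t)r_t$, where

$$\varepsilon_t=\begin{cases}10^{-5},&r_t>1/L,\\ 1/L,&e^{w^4}/\sqrt n<r_t\le1/L,\\ w^{-4},&r_t\le e^{w^4}/\sqrt n.\end{cases}$$

Let $t_0<t_1<t_2$ be the first indices at which $\sqrt n\,r_t$ is at most $e^{w^4}$, $L^3$ and $w^{12}$, respectively. From $t_2$ on, redefine $r_t=2^{t_2-t}w^{-50}/\sqrt n$. Let $T$ be the first index with $\sqrt n\,r_T\le e^{-w^3}$. Then

$$T=O(L^2),\quad T-t_0=O(w^8),\quad T-t_2=O(w^3),\quad R_t:=1+\sum_{i<t}r_i^2\le10^5.$$

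Put $\nu_t=6\sqrt n\,r_t^2$ for $t<t_2$, and $\nu_{t_2}=\nu_{t_2-1}$.

The iterates are $x_0=0$ and $x_{t+1}=x_t+r_tv_t$, where $v_t$ is a unit vector in $E_t=\{v_0,\dots,v_{t-1}\}^\perp$. Write

$$A_t=F'(x_t)|_{E_t},\quad g_t=B(v_t,v_t)/\sqrt2,\quad J=F'(x_{t_1}),\quad V=\operatorname{span}\{v_i:i<t_0\}.$$

**Residuals.** We read the residuals with added noise, so that part of each $g_t$ stays random. By (2),

$$\xi_t:=F(x_t)-\sum_{i<t}r_iA_iv_i=a+\sum_{i<t}r_i^2g_i/\sqrt2.$$

Draw independent standard Gaussian vectors $z_i$. Let $O_t$ be the list of the vectors $\xi_i+r_i^2z_i/10$ for $i\le t$. When $t\ge t_1$, add the vectors $g_i$, $i<t_0$, to this list. Put

$$\rho_t=\sum_{i<t}r_iA_iv_i+\mathbb E[\xi_t\mid O_t].$$

The expectation is computed for independent standard Gaussian vectors $\sqrt2a,g_i,z_i$, which is their true law by Lemma 1. It is a linear combination of the entries of $O_t$ with fixed scalar coefficients.

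**Projections.** Let $P$ be the orthogonal projector onto $(JV)^\perp$, and let $m=\lceil w^{200}\rceil$. Consider $PA_{t_2}A_{t_2}^*P$ on the range of $P$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of its $m$ smallest eigenvalues. Put

$$P_t=I\ \ (t<t_1),\qquad P_t=P\ \ (t_1\le t<t_2),\qquad P_t=P-\Pi\ \ (t\ge t_2).$$

We regard $\hat A_t=P_tA_t$ as a map from $E_t$ to the range of $P_t$.

**Steps.** For $t<t_2$, let $d_t$ attain

$$\Psi_t=\min_{d\in E_t}\big(|P_t\rho_t+\hat A_td|^2+\nu_t^2|d|^2\big).$$

For $t_2\le t<T$, let $d_t=-\hat A_t^+P_t(\rho_t+\psi/n)$. In both cases, choose $k_t$ uniformly among the unit vectors of $E_t$ that minimize $|\hat A_tk|$, and set

$$r_tv_t=d_t+\alpha k_t,$$

with the least $\alpha\ge0$ that gives $|v_t|=1$. If $|d_t|>r_t$, take $v_t=k_t$ instead. We shall see that this is unlikely to happen.

**Output.** Let $d_T=-\hat A_T^+P_T(F(x_T)+\psi/n)$, and define $\theta\in V$ by

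$$J\theta=(I-P)\big(F(x_T)+\psi/n+A_Td_T\big).\tag{3}$$

The output is $\hat x=x_T+d_T-\theta$. Note that $\Pi$ does not depend on $\psi$, and that the procedure uses $\psi$ only through $\psi'=(I-\Pi)\psi$.

## 3 Analysis of convergence

The letters $C,c$ denote positive absolute constants, and $X\preceq Y$ means $X\le L^CY$. An event is *likely* if it has probability $1-o(1)$.

We use Gaussian concentration [18] with deviation $w$: a $K$-Lipschitz function of a standard Gaussian vector is within $wK$ of its mean, except with probability $2e^{-w^2/2}$. Any $L^C$ such estimates are likely to hold simultaneously.

**Lemma 1** *On an enlarged probability space there are $n\times n$ standard Gaussian matrices $G_t$ with $B(v_t,h)=G_th$ for $h\in E_{t+1}$, such that the following statements hold.*

(I) *The objects $\sqrt2a,A_0,G_t,g_t,z_t,\psi$ are independent and standard Gaussian. Given everything generated before $(G_t,g_t)$, the restriction of $B$ to $E_t$ has the law prescribed for a Gaussian system. The vectors $G_tv_i$, $i\le t$, are independent standard Gaussians, independent of $F$ and of the procedure.*

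(II) *Let $i<t_1$. Given suitable data that determine $v_0,\dots,v_{t_1-1}$, $A_0$, all $G_j$ and all $g_j$ with $j\ne i$, the vector $g_i$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2\ge c/T$. For $t_0\le i<T$ the same holds with data that also determine all of $v_0,\dots,v_{T-1}$.*

*Proof* (I) The vector $v_t$ depends only on $a,A_0$, the $G_i,g_i$ with $i<t$, and randomness independent of $F$. The law of $B|_{E_t}$ is invariant under isometries of $E_t$. Hence, given the past, the three parts $g_t$, $B(v_t,\cdot)|_{E_{t+1}}$ and $B|_{E_{t+1}}$ are independent and have the stated laws. Extend the second part to $G_t$ by new independent Gaussian columns on $v_0,\dots,v_t$, and use induction.

(II) Condition on $A_0$, the $G_j$, the other $g_j$, $\xi_T$, $\psi$, the seeds used to choose the $k_t$, and $O_{t_1-1}$ (respectively $O_{T-1}$). With these data fixed, adding $y$ to $g_i$ changes $\sqrt2a$ and $z_0,\dots,z_i$ by scalar multiples of $y$ of norm at most $10|y|$. It changes no later $z_j$. So the conditional density is Gaussian with scalar precision at most $CT$. □

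In particular $J$ is almost surely injective on $V$. Put

$$S_t=A_0+\sum_{i<t}r_iG_i.$$

This is a square Gaussian matrix with entries of variance $R_t$, and $A_t=S_t|_{E_t}$. It is likely that all $G_t$, all $S_t$ and $J$ have norm $\preceq\sqrt n$.

Let $\mathcal F_t$ be generated by $O_t$, $A_0$, $G_0,\dots,G_{t-1}$, $\psi$ and the seeds. It determines $v_t$. Define

$$u_t=\rho_{t+1}-\rho_t-r_tA_tv_t,\qquad \tilde u_t=F(x_{t+1})-\rho_t-r_tA_tv_t.$$

Each of these is a centered isotropic Gaussian vector, independent of $\mathcal F_t$ and all the $G_j$. Its coordinates have variance at most $r_t^4/100+r_t^4/2=0.51r_t^4$.

Let $\ell_t=P_t(\rho_t+r_tA_tv_t)$, with $\rho_t+\psi/n$ in place of $\rho_t$ when $t\ge t_2$. For $1\le t<T$ we have

$$r_t\hat A_tv_t=P_ty_t,\qquad y_t=\ell_t-\ell_{t-1}-u_{t-1}-\mathbf 1_{t=t_2}\psi'/n.\tag{4}$$

For a matrix $X$ and $\lambda>0$, denote

$$\Phi_X(\lambda;y)=\lambda\,y^*(XX^*+\lambda^2)^{-1}y=\min_d\big(\lambda^{-1}|y-Xd|^2+\lambda|d|^2\big),$$

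$$s_X(\lambda)=\operatorname{tr}\lambda(XX^*+\lambda^2)^{-1}.$$

The logarithms of both quantities are $1$-Lipschitz in $\log\lambda$. By the variational formula they are $\lambda^{-1}$-Lipschitz in $X$. By interlacing, deleting a row or a column changes $\lambda s_X(\lambda)$ by at most $1$.

**Lemma 2** *Let $X$ be a fixed $p\times q$ matrix and $X'=X+\tau G$, with $G$ standard Gaussian. Put*

$$\bar s=\mathbb E s_{X'}(\lambda),\qquad\lambda'=\lambda+\tau^2\bar s,\qquad\delta=w\tau/\lambda+(|p-q|+1)\tau^2/\lambda^2.$$

*If $\delta=o(1)$, then $\bar s=e^{O(\delta)}s_X(\lambda')$. For each fixed $y$, with probability at least $1-4e^{-w^2/2}$,*

$$s_{X'}(\lambda)=e^{O(\delta)}\bar s,\qquad\Phi_{X'}(\lambda;y)=e^{O(\delta)}\Phi_X(\lambda';y).$$

*Proof* Write $H_X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, $Q=(H_{X'}-\mathrm i\lambda)^{-1}$, $Q_0=(H_X-\mathrm i\lambda')^{-1}$ and $s=s_{X'}(\lambda)$. The diagonal blocks of $Q$ have traces $\mathrm is$ and $\mathrm i(s+(q-p)/\lambda)$. Gaussian integration by parts gives

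$$\mathbb E[H_GQ]=-\tau\,\mathbb E[(\mathrm is+Z)Q],\qquad\|Z\|\le(|p-q|+1)/\lambda.$$

Here $Z$ accounts for the difference of the two traces and, in the real case, for the transposed off-diagonal blocks of $Q$. Taking expectations in $(H_{X'}-\mathrm i\lambda)Q=I$, we obtain

$$\mathbb EQ=Q_0+\tau^2Q_0\,\mathbb E\big[(\mathrm i(s-\bar s)+Z)Q\big].\tag{5}$$

The squared gradient of $s$ with respect to $X'$ is $\sum_j4\lambda^2\sigma_j^2(\sigma_j^2+\lambda^2)^{-4}\le s/\lambda^3$, where the $\sigma_j$ are the singular values of $X'$. The Gaussian Poincaré inequality gives $\operatorname{Var}s\le\tau^2\bar s/\lambda^3\le\lambda'/\lambda^3$.

Abbreviate $\Phi'=\Phi_{X'}(\lambda;y)$ and $\Phi_0=\Phi_X(\lambda';y)$, and place $y$ in the first block. Then $y^*Qy=\mathrm i\Phi'$ and $|Qy|^2=\Phi'/\lambda$. Likewise $y^*Q_0y=\mathrm i\Phi_0$ and $|Q_0^*y|^2=\Phi_0/\lambda'$. By (5) and the Cauchy-Schwarz inequality,

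$$|\mathbb E\Phi'-\Phi_0|\le(|p-q|+2)\,\tau^2\lambda^{-2}(\Phi_0\,\mathbb E\Phi')^{1/2}.$$

Thus $\mathbb E\Phi'=e^{O(\delta)}\Phi_0$. Summing over an orthonormal basis gives the claim for $\bar s$.

Finally, $\log\Phi'$ and $\log s$ are $(\tau/\lambda)$-Lipschitz in $G$. Their means therefore differ from $\log\mathbb E\Phi'$ and $\log\bar s$ by at most $\tau^2/\lambda^2$. Concentration completes the proof. □

Let $N_X(\lambda)$ be the number of eigenvalues of $XX^*$ in $[0,\lambda^2]$.

**Lemma 3** *Let $X$ be $\hat A_t$ with $t<t_2$, or $PA_t$ with $t=t_2$, or $A_t$ or $S_t$ with $t\le t_1$. It is likely that, for all these matrices and all $\lambda\ge\nu_t/w$,*

(I) *$s_X(\lambda)\le(1+o(1))\sqrt n$ and $N_X(\lambda)\le3\lambda\sqrt n$;*

(II) *$s_X(\lambda)\ge\sqrt n/330$ if $\lambda\le6\sqrt n$;*

(III) *$N_X(\lambda)\ge c\lambda\sqrt n$ if $10^4\nu_t/w\le\lambda\le6\sqrt n$.*

*Proof* Put $\delta_t=w^2L^{-3}$ for $t<t_1$ and $\delta_t=w^{-10}$ for $t_1\le t\le t_2$. Then $\sum\delta_t=o(1)$. Let $s_t$ be the trace function of $\hat A_t$, or of $PA_t$ when $t=t_2$. We prove by induction that

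$$s_t(\lambda)\big(\lambda+R_ts_t(\lambda)\big)=n\exp O\Big(\sum_{i\le t}\delta_i\Big)\qquad(\lambda\ge\nu_t/w).\tag{6}$$

For $\lambda\ge n$ this follows from the norm bound. For $t=0$ it follows from Lemma 2 with $X=0$, using a net as below.

Given $\mathcal F_t$, the matrix $P_tA_{t+1}$ is $\hat A_t|_{E_{t+1}}$ plus $r_t$ times a standard Gaussian matrix. Its two dimensions differ by $O(L^2)$ if $t<t_1$, and by $O(w^8)$ otherwise. So Lemma 2 applies with $\delta=O(\delta_t)$ for $\lambda\ge\nu_{t+1}/w$. We apply it on a net of mesh $\delta_t$ in $\log\lambda$. The net has at most $L^C$ points, and the conclusion extends to all $\lambda\le2n$.

Deleting the column $v_t$, or the $t_0$ rows at time $t_1$, costs another factor $e^{O(\delta_t)}$. Hence

$$s_{t+1}(\lambda)=e^{O(\delta_t)}\bar s=e^{O(\delta_t)}s_t(\lambda'),\qquad\lambda'=\lambda+r_t^2\bar s.$$

We have $\lambda'\ge\nu_t/w$. Otherwise $\nu_t/(2w)\le\lambda'<\nu_t/w$, so the induction hypothesis gives $\bar s\ge c\sqrt n$ and then $\lambda'\ge c\nu_t$, a contradiction. Since $R_{t+1}=R_t+r_t^2$, (6) at time $t$ and level $\lambda'$ gives (6) at time $t+1$.

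The bounds on $s_X$ follow from (6) and $1\le R_t\le10^5$. They pass to $A_{t_1}$ and $S_t$ by interlacing. For the counting function, use $N_X(\lambda)\le2\lambda s_X(\lambda)$ and

$$s_X(\lambda)\le N_X(10^4\lambda)/\lambda+2\cdot10^{-4}s_X(10^4\lambda).\qquad\square$$

**Lemma 4** *It is likely that, for all $t<t_2$,*

$$\Psi_t\le r_t^2\nu_t^2,\qquad|d_t|\le r_t,\qquad|\ell_t|\le(1+2/\sqrt w)\,r_t\nu_t.$$

*Proof* The first inequality implies the second. By Lemma 3(III), $N_{\hat A_t}(\nu_t/\sqrt w)$ exceeds the difference of the dimensions of $\hat A_t$. So $|\hat A_tk_t|\le\nu_t/\sqrt w$. As $\alpha\le2r_t$, the first inequality also implies the third.

It is likely that $\Psi_0\le|\rho_0|^2\le n$. Assume the claim at time $t$, with $t+1<t_2$. Projecting the equations can only decrease the minimum that defines $\Psi_{t+1}$, so

$$\Psi_{t+1}\le\nu_{t+1}\Phi_{P_tA_{t+1}}(\nu_{t+1};\ell_t+P_tu_t).$$

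Apply Lemma 2 with $X=\hat A_t|_{E_{t+1}}$, and write $\lambda'=(1+\kappa)\nu_{t+1}$. By Lemma 3,

$$1/2000\le\kappa=r_t^2\bar s/\nu_{t+1}\le1/5.$$

The mean of $\Phi_X(\lambda';\ell_t+P_tu_t)$ over $u_t$ is at most $|\ell_t|^2/\lambda'+0.51r_t^4s_X(\lambda')$. Its square root has Lipschitz constant at most $r_t^2/\sqrt{\lambda'}$ in the underlying standard Gaussian vector, and $wr_t=o(\nu_t)$. Therefore

$$\frac{\Psi_{t+1}}{r_t^2\nu_t^2}\le\frac1{1+\kappa}+0.51\kappa+o(1)\le1-0.3\kappa\le(1-10^{-5})^6.$$

Since $r_t^2\nu_t^2=36nr_t^6$, the induction is complete. □

**Lemma 5** *The following statements are likely.*

(I) *For $t_2\le t\le T$, the map $\hat A_t$ is onto and $\|\hat A_t^+\|_F^2\le16n/m$. Moreover $\ell_t=0$ for $t_2\le t<T$, and $|d_T|\preceq\sqrt n\,r_T^2$.*

(II) *We have $|\Pi A_tv_t|\preceq n^{-1/2}$ for $t_2\le t<T$, and $|\Pi A_Td_T|\preceq r_T^2$. The vector $\zeta=\Pi(F(x_T)+A_Td_T)$ satisfies $|\zeta|\le w^{160}/n$.*

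*Proof* (I) By Lemma 3(I), $\|\hat A_{t_2}^+\|_F^2\le\sum_{j>m}9n/j^2\le9n/m$.

Suppose that the claimed Frobenius bound holds at time $t$. For $t=t_2$, the residual is the projection of $\ell_{t-1}+u_{t-1}+\psi/n$, and $|\ell_{t-1}|\le Cw^{36}/n$. For $t>t_2$ it is the projection of $u_{t-1}$. The Gaussian terms are independent of $\hat A_t$, so in both cases $|d_t|\le Cw^{-14}r_t$.

The matrix $\hat A_t$ has more columns than rows. Hence $k_t$ lies in its kernel and $\ell_t=0$. The component of $v_t$ orthogonal to the kernel is $d_t/r_t$, so $X=\hat A_t|_{E_{t+1}}$ satisfies

$$XX^*\ge(1-Cw^{-28})\hat A_t\hat A_t^*.$$

Apply Lemma 2 with $\lambda=w^{90}/\sqrt n$, for which $\delta=O(w^{-80})$. Since $s_X(\lambda')\le\lambda'\|X^+\|_F^2$ and $r_t^2\|X^+\|_F^2=O(w^{-300})$, we get

$$\lambda^{-1}s_{\hat A_{t+1}}(\lambda)\le(1+O(w^{-80}))\|X^+\|_F^2.$$

In particular $\lambda s_{\hat A_{t+1}}(\lambda)=O(w^{-20})$. Every eigenvalue of $\hat A_{t+1}\hat A_{t+1}^*$ is thus at least $cw^{20}\lambda^2$, and

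$$\|\hat A_{t+1}^+\|_F^2\le(1+O(w^{-20}))\|\hat A_t^+\|_F^2.$$

There are $O(w^3)$ steps, so the bound persists. Finally $d_T=-\hat A_T^+P_T\tilde u_{T-1}$, which gives the bound on $d_T$.

(II) By Lemma 3(III), $\|\Pi A_{t_2}\|\le Cm/\sqrt n$. The vectors $v_t$ ($t\ge t_2$) and $d_T$ use $B|_{E_{t_2}}$ only through $P_{t_2}B$. So they are conditionally independent of $\Pi B|_{E_{t_2}}$. Hence $|\Pi B(h,h')|\le C\sqrt m\,|h||h'|$ for each pair $h,h'$ among these vectors and the differences $x_t-x_{t_2}$. As $|x_t-x_{t_2}|\le2w^{-50}/\sqrt n$, the first two bounds follow.

Also $\Pi F(x_{t_2})=\Pi(\ell_{t_2-1}+\tilde u_{t_2-1})$ has norm at most $Cw^{124}/n$. Expanding $F$ at $x_{t_2}$ gives $|\zeta|\le Cw^{150}/n$. □

We now introduce the norms in which (C1) and (C2) will be verified. For $\|X\|\le n$ and $n^{-1/2}\le\omega\le n$, put

$$|y|_{-,X,\omega}^2=n^{-1/2}\,y^*(XX^*+\omega^2)^{-1/2}y,\qquad|h|_{+,X,\omega}^2=n^{1/2}\,h^*(X^*X+\omega^2)^{1/2}h.$$

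The norm dual to $|\cdot|_{+,X,\omega}$ is $|\cdot|_{-,X^*,\omega}$. With $\beta=(\omega\sqrt n)^{-1/2}\le1$, the singular value decomposition gives

$$|y|_-\le\beta|y|,\qquad|h|\le\beta|h|_+,\qquad\sqrt n|Xh|_-\le|h|_+\le\sqrt n|Xh|_-+\beta^{-1}|h|.\tag{7}$$

Summing over dyadic values of $\lambda$ also gives

$$\sup_{\lambda\ge\omega}\Phi_X(\lambda;y)\le\sqrt n\,|y|_-^2\preceq\sup_{\omega\le\lambda\le n}\Phi_X(\lambda;y).\tag{8}$$

Suppose that $X$ is square and $s_X(\lambda)\le2\sqrt n$ for $\lambda\ge\omega$. By (8), the unit ball of $|\cdot|_+$ and the dual unit ball of $|\cdot|_-$ have Gaussian width $\preceq1$. Their Euclidean radius is at most $\beta$. Let $g$, $G$ and $B'$ be a standard Gaussian vector, a standard Gaussian matrix and a copy of $B$, all independent of $X$. The Sudakov-Fernique comparison, as in the proof of Chevet's inequality [18], together with concentration gives

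$$|g|_-\preceq1,\qquad|Gh|_-\preceq\beta|h|_+,\qquad|B'(h,h')|_-\preceq\beta^2|h|_+|h'|_+\tag{9}$$

for all $h,h'$, except with probability $O(e^{-w^2/2})$. The first bound does not require $X$ to be square.

From now on,

$$\mu=e^{w^2},\qquad A=A_{t_1},\qquad S=S_{t_1},$$

and an omitted level is $\omega=\mu/\sqrt n$.

**Lemma 6** *It is likely that $|A_jv_j|_{-,A}\preceq r_j$ for all $j<t_1$, and $|G_iv_j|_{-,S}\preceq1$ for all $i<j<t_1$.*

*Proof* We first prove the bounds at time $j$ and level $\omega_j=\nu_j/w$. We have

$$|A_jv_j|_{-,A_j,\omega_j}\preceq r_j.\tag{10}$$

For $r_j>1/L$ this follows from $\|A_j\|\preceq\sqrt n$. Otherwise it follows from (4), Lemma 4, (7) and (9). Since $S_jv_j=A_jv_j$ and $S_jS_j^*\ge A_jA_j^*$, (7) gives $|v_j|_{+,S_j,\omega_j}\preceq\sqrt n\,r_j$.

Gaussian regression gives

$$G_i=(r_i/R_j)S_j+G',\tag{11}$$

where $G'$ is independent of $S_j$ and has independent entries of a common variance at most $1$. The bound (9) is uniform in $h$, so it applies to $h=v_j$ and yields

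$$|G_iv_j|_{-,S_j,\omega_j}\preceq1.\tag{12}$$

Next we carry these bounds to time $t_1$. Both vectors are $\mathcal F_j$-measurable, so Lemma 2 applies to them at every step $t\ge j$. It applies at all levels, by the nets used in Lemma 3. Given $\lambda_{t_1}\in[\omega,n]$, define $\lambda_t=\lambda_{t+1}'$ backwards. As in Lemma 3, $\lambda_t\ge\nu_t/w$. For the matrices $S_t$ we obtain $\Phi_S(\lambda_{t_1};y)\le2\Phi_{S_j}(\lambda_j;y)$. With (8) and (12), this proves the second claim.

For the first claim let $y=A_jv_j$. We run the chain down to the first index $j'\ge j$ with $r_{j'}\le1/L$. There $\Phi_{A_{j'}}(\lambda_{j'};y)\preceq\sqrt n\,r_j^2$, by (10) if $j'=j$ and by the norm bound otherwise. It remains to control the deletion of the column $v_t$ for $j'\le t<t_1$.

By Lemma 3,

$$\lambda_t\ge\min\Big\{6\sqrt n,\ \omega+c\sqrt n\sum_{t\le i<t_1}r_i^2\Big\}.$$

Hence $q_t=\nu_t/\lambda_t$ is $O(w^{-4})$ for all these $t$. For $t<t_0$ it is also $O(1/L+1/(t_0-t))$. Therefore $\sum q_t^2=O(1)$.

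Write $\lambda=\lambda_t$, $b=A_tv_t$ and $M=\lambda(A_tA_t^*+\lambda^2)^{-1}$. The Sherman-Morrison formula gives

$$\Phi_{A_t|E_{t+1}}(\lambda;y)=y^*My+\frac{|b^*My|^2}{\lambda-b^*Mb}.$$

By (4) and Lemma 4, $b=-u_{t-1}/r_t+b'$ with $|b'|\le3\nu_t$. Thus $b^*Mb\le C\nu_t=o(\lambda)$. For $t=j$, the Cauchy-Schwarz inequality shows that the deletion costs a factor at most $2$.

For $t>j$ and each level in the net, $u_{t-1}$ is independent of $My$. Therefore

$$|b^*My|^2\le C(\nu_t+wr_t)^2|My|^2\le C\nu_t^2\,y^*My/\lambda.$$

The deletion then costs a factor $1+O(q_t^2+\delta_t)$. The product of all the factors is bounded, and (8) completes the proof. □

**Lemma 7** *It is likely that the norms $|\cdot|_{-,A}$, $|\cdot|_{-,S}$, $|\cdot|_{-,J}$ agree up to factors $L^C$, and so do $|\cdot|_{+,S}$ and $|\cdot|_{+,J}$. Moreover, for $X\in\{S,J\}$, all $h$ and all $i<t_1$,*

$$|v_i^*h|\preceq\frac{|h|_{+,X}}{\sqrt n\,r_i+\sqrt\mu},\qquad|v_i|_{+,X}\preceq\sqrt n\,r_i+\sqrt\mu.\tag{13}$$

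*Proof* Both $S$ and $J$ extend $A$. Their remaining columns are

$$Sv_i=A_iv_i+\sum_{i\le j<t_1}r_jG_jv_i,\qquad Jv_i=A_iv_i+\sqrt2r_ig_i+\sum_{i<j<t_1}r_jG_iv_j.\tag{14}$$

Let $X_i$ be $X$ restricted to $v_i^\perp$. The Schur complement formula gives

$$\Phi_{X^*}(\lambda;v_i)=\big(\lambda+\Phi_{X_i}(\lambda;Xv_i)\big)^{-1}.$$

By Lemma 1, given data that determine $X_i$, the vector $Xv_i$ is Gaussian with scalar covariance at least $cr_i^2/T$. For $\omega\le\lambda\le6\sqrt n$, the form $\Phi_{X_i}(\lambda;\cdot)$ has trace at least $c\sqrt n$ and norm at most $\sqrt n/\mu$. By Anderson's inequality [19], a nonzero mean can only decrease the probability that this form is small. Concentration therefore gives $\Phi_{X_i}(\lambda;Xv_i)\ge c\sqrt n\,r_i^2/T$. For larger $\lambda$, use $\lambda\ge\sqrt n\,r_i^2$.

By (8), $|v_i|_{-,X^*}\preceq1/(\sqrt n\,r_i)$. Together with duality and (7), this proves the first part of (13).

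Clearly $|y|_{-,X}\le|y|_{-,A}$. For the converse, assume for the moment that

$$|Xv_i|_{-,A}\preceq r_i\qquad(i<t_1).\tag{15}$$

For $\lambda\ge\omega$, the minimizer $d=X^*(XX^*+\lambda^2)^{-1}y$ in $\Phi_X(\lambda;y)$ satisfies $|d|_{+,X}\le\sqrt n|y|_{-,X}$. So $|v_i^*d|\preceq|y|_{-,X}/r_i$. Removing these components from $d$ gives

$$\Phi_A(\lambda;y)^{1/2}\le\Phi_X(\lambda;y)^{1/2}+\sum_i|v_i^*d|\,\Phi_A(\lambda;Xv_i)^{1/2}\preceq n^{1/4}|y|_{-,X}.$$

Thus (15) implies $|y|_{-,A}\preceq|y|_{-,X}$.

For $X=S$, (15) follows from (14), Lemma 6 and (9), since the $G_jv_i$ with $j\ge i$ are independent of $A$. Next, (14), Lemma 6 and the independence of $g_i$ and $S$ give $|Jv_i|_{-,S}\preceq r_i$. This proves (15) for $X=J$.

The second part of (13) now follows from (7). By (13), the coordinate projections onto the $v_i$ have norm $\preceq1$ between any two of the plus norms. On $E_{t_1}$ the matrices $S$ and $J$ coincide, so the plus norms are equivalent there by (7). □

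In the rest of the paper, $|\cdot|_\pm$ means $|\cdot|_{\pm,J}$.

**Lemma 8** *It is likely that, for all $h,h'$ and all $v\in E_{t_1}^\perp$,*

$$|B(v,h)|_-\preceq\mu^{-1/2}|v|\,|h|_+,\qquad|B(h,h')|_-\preceq\mu^{-1}|h|_+|h'|_+.$$

*Proof* By Lemma 7 we may use the norms of $S$, and the projection onto $E_{t_1}$ has norm $\preceq1$. By Lemma 6 and (9), $|B(v_i,v_j)|_-\preceq1$ for $i,j<t_1$. For $h\in E_{t_1}$ we have $B(v_i,h)=G_ih$. Then (11) with $j=t_1$, (7) and (9) give $|G_ih|_-\preceq\mu^{-1/2}|h|_+$. Since $|h|\le\mu^{-1/2}|h|_+$ for every $h$, the first inequality follows.

For the second, it remains to bound $B$ on $E_{t_1}\times E_{t_1}$. Here (9) applies by Lemma 1(I). □

**Lemma 9** *Put $\Delta=x_T-x_{t_1}$ and $J_T=F'(x_T)$. The following statements are likely.*

(I) *We have $|\Delta|_+\preceq\sqrt{\mu/n}$ and $|d_T|_+\preceq\sqrt{\mu n}\,r_T^2$. Moreover $|\theta|_+\preceq\mu/\sqrt n$ and $|\theta|\preceq e^{-w^4}\mu/\sqrt n$.*

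(II) *The matrix $J_T$ is invertible, and $|J_T^{-1}y|_+\le e^{w^3+O(w^2)}\sqrt n\,|y|_-$ for all $y$.*

*Proof* (I) Suppose that $|x_t-x_{t_1}|_+\le\mu^{3/4}/\sqrt n$ and that $F'(x_t)p=Jv+y$, with $p\in E_{t_1}$ and $v\in V$. We claim that

$$|p|_++|v|_+\preceq\sqrt n\,|y|_-+\sqrt\mu\,|p|.\tag{16}$$

Put $h=p-v$. By (13), $|p|_++|v|_+\preceq|h|_+$ and $|v|\preceq e^{-w^4}|h|_+$. Since $Jh=y-B(x_t-x_{t_1},p)$, (7) and Lemma 8 give

$$|h|_+\le\sqrt n\,|y|_-+\sqrt\mu\,|p|+o(1)|h|_+.$$

This proves (16).

For $t_1\le t<T$ take $p=r_tv_t$. By (4), we can take $y=y_t$ if $t<t_2$, and $y=y_t+\Pi(A_tp-y_t)$ otherwise. Lemmas 4 and 5 give $|y|_-\preceq1/n$. Here the Gaussian terms are estimated by (9) in the norm of $S$, and then transferred by Lemma 7. Thus $|r_tv_t|_+\preceq\sqrt{\mu/n}$. By induction the hypothesis of (16) holds up to $t=T$, and the bound on $\Delta$ follows.

Next take $p=d_T$ and $y=-\tilde u_{T-1}+\Pi(A_Td_T+\tilde u_{T-1})$. Then $|y|_-\preceq r_T^2$, and (16) gives the bound on $d_T$.

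Finally, (3) and the definition of $d_T$ give

$$F(x_T)+\psi'/n+A_Td_T=J\theta+\zeta.\tag{17}$$

Here $F(x_T)=\ell_{t_1-1}+\tilde u_{t_1-1}+J\Delta+\frac12B(\Delta,\Delta)$. Hence $|J\theta|_-\preceq\mu/n$. Now use (16) with $p=0$, and then (13).

(II) By (I) and Lemma 8, the operator $J_T-J=B(\Delta,\cdot)$ has norm $o(n^{-1/2})$ from $|\cdot|_+$ to $|\cdot|_-$. So (7) gives

$$|h|_+\le2\sqrt n\,|J_Th|_-+2\sqrt\mu\,|h|.\tag{18}$$

We first bound the least singular value $\sigma$ of $J_T$. Let $Z_0$ be the span of the right singular vectors of $S$ with singular value at most $\mu^2/\sqrt n$. By Lemma 3, $\dim Z_0\le3\mu^2$. Let $\mathcal Z$ consist of $v_{t_0},\dots,v_{T-1}$ and an orthonormal basis of the projection of $Z_0$ onto $E_T$. It has at most $4\mu^2$ elements.

Let $z\in\mathcal Z$. Given data that determine $J_T|_{z^\perp}$, the vector $J_Tz$ is Gaussian with scalar covariance at least $cr_T^2/T$. This randomness comes from $g_i$ if $z=v_i$, by Lemma 1(II), and from $G_{T-1}z$ otherwise. Hence, except with probability $O(\sqrt T/\mu)$,

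$$\operatorname{dist}\big(J_Tz,J_T(z^\perp)\big)\ge r_T\mu^{-3}\qquad(z\in\mathcal Z).$$

Suppose that $\sigma\le n^{-1/2}$, and let $h$ be a unit vector with $|J_Th|=\sigma$. By (18), $|h|_+\le4\sqrt\mu$. By Lemma 7, $h$ is within $o(1)$ of $Z_0$, and its component in $V$ is $o(1)$. So $h$ is within $o(1)$ of the span of $\mathcal Z$, and $|z^*h|\ge1/(4\mu)$ for some $z\in\mathcal Z$. It follows that in all cases

$$\sigma\ge r_T/(4\mu^4).$$

The operator $\sqrt n(H_J-\mathrm i\omega)$ is an isometry from $|\cdot|_{+,H_J}$ to $|\cdot|_{-,H_J}$. By duality, $H_{J_T}-H_J$ has norm $o(n^{-1/2})$ between these spaces. So $H_{J_T}-\mathrm i\omega$ has an inverse of norm at most $2\sqrt n$. Applying this inverse to $(y,0)$ and using (7), we can write

$$y=J_Td+y',\qquad|d|\le2\sqrt n\,|y|_-,\qquad|y'|\le2\mu|y|_-.$$

Thus $|J_T^{-1}y|\le(2\sqrt n+2\mu/\sigma)|y|_-$, and (18) completes the proof. □

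## 4 Newton-Kantorovich convergence theorem

The lemmas show that one run reaches the conditions (C1) and (C2), apart from $m$ components of the residual.

**Theorem 2** *Let $F$ be a Gaussian system and $\psi$ an independent standard Gaussian vector. With probability $1-o(1)$, the output $\hat x$ has the following properties.*

(I) *$F(\hat x)+\psi'/n=\zeta+y$, where $\zeta$ lies in the range of $\Pi$, $|\zeta|\le w^{160}/n$, and $|y|_-\le e^{-4w^3+O(w^2)}/n$.*

(II) *$|F'(\hat x)^{-1}b|_+\le e^{w^3+O(w^2)}\sqrt n\,|b|_-$ for all $b$.*

(III) *$|B(h,h')|_-\le|h|_+|h'|_+$ for all $h,h'$.*

*These properties do not involve $\Pi\psi$.*

*Proof* By (2) and (17),

$$F(\hat x)+\psi'/n=\zeta-B(\Delta,\theta)+\tfrac12B(d_T-\theta,d_T-\theta).$$

By Lemmas 8 and 9, the terms containing $\theta$ have minus norm at most $e^{-w^4+O(w^2)}/n$. The term $B(d_T,d_T)$ has minus norm at most $e^{-4w^3+O(w^2)}/n$. With Lemma 5, this proves (I).

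In the same way, $F'(\hat x)-J_T=B(d_T-\theta,\cdot)$ has norm at most $e^{-2w^3+O(w^2)}/\sqrt n$. So (II) follows from Lemma 9(II) and the Banach lemma. Statement (III) follows from Lemma 8. □

We now give the main result. Computation is in exact arithmetic, with square roots and Gaussian samples. A *step* consists of an evaluation of the homogenized system and its Jacobian, $O(n^3)$ further operations, and $O(1)$ singular value decompositions of order at most $n$.

**Theorem 3** *Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. There is a randomized algorithm with the following properties for large $n$. Given a quadratic system $F$ on $\mathbb K^n$, it performs at most*

$$\exp\big((\log\log n)^{401}\big)=n^{o(1)}$$

*steps. It then either reports failure or returns a point $x^{(0)}\in\mathbb K^n$ at which (C1) and (C2) hold in the Euclidean norm with $\gamma\eta\le1/4$. In the latter case the method (1) converges from $x^{(0)}$ to a zero $x^*\in\mathbb K^n$ of $F$, and*

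$$|x^{(k)}-x^*|\le4\eta\,2^{-4^k},\qquad k=0,1,\dots.$$

*If $F$ is a Gaussian system, the probability of failure tends to $0$ as $n\to\infty$.*

*Proof* Let $f(X_0,\dots,X_n)$ be the homogenization of $F$. For a Gaussian system, its restriction to each chart $X_i=1$ is again a Gaussian system. Put $N=\lceil\exp(w^{400})\rceil=n^{o(1)}$.

*The algorithm.* Consider the model

$$f=\tilde f+\frac1n\sum_{i=1}^N\psi_iX_i^2,\tag{19}$$

where $\tilde f$ is a homogenized Gaussian system and the $\psi_i$ are independent standard Gaussian vectors. In this model, $nN$ coefficients have variance $\frac12+n^{-2}$ instead of $\frac12$. Its total variation distance from the true law of $f$ is therefore $O(\sqrt{nN}/n^2)=o(1)$.

The algorithm draws the $\psi_i$ from their conditional law given $f$ in the model (19). This is an explicit Gaussian law. It then computes $\tilde f$. Up to an error $o(1)$ in probability, we may assume that (19) is the true model.

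For each $i=1,\dots,N$ the algorithm does the following.

1. It runs the procedure of Section 2 on $\tilde f$ in the chart $X_i=1$, with the vector $\psi_i$.
2. From the output it performs $\lceil w\rceil$ steps of (1) for $f$ in that chart.
3. It rescales the result to a point $x$ of the chart $X_0=1$, and returns $x$ if

$$\|F'(x)^{-1}\|_F\,\|B\|_F\,|F'(x)^{-1}F(x)|\le1/4.\tag{20}$$

A trial is abandoned if some operation is undefined. The test (20) implies (C1) and (C2) with $\gamma\eta\le1/4$, and Theorem 1 then gives the error bound. The total number of steps is $O(NL^2)$.

*Some trial has a small residual.* Call trial $i$ *good* if the conclusions of Theorem 2 hold and its output satisfies

$$|\hat x|\le C,\qquad|\hat x_0|\ge\frac1{L\sqrt n},\qquad\sum_{1\le j\le N,\ j\ne i}|\hat x_j|^2\le\frac{LN}n.\tag{21}$$

Here subscripts denote homogeneous coordinates. The law of $\hat x$ is invariant under linear isometries of the chart, and it is likely that $\frac12\le|\hat x|\le C$. So each trial is good with probability $1-o(1)$, and this event does not involve $\Pi\psi_i$.

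Call a good trial *successful* if in addition

$$|\zeta+\Pi\psi_i/n|\le e^{-4w^3}/n.$$

Given everything else in the trial, $\Pi\psi_i$ is a standard Gaussian vector in dimension $m$. Since $|n\zeta|\le w^{160}$, a good trial is successful with conditional probability at least $p=\exp(-w^{330})$.

Condition on $\tilde f$ and on the internal randomness of all the runs. Whether trial $i$ is good or successful then depends on $\psi_i$ alone, so the trials are independent. By Markov's inequality, it is likely that their conditional probabilities of being good sum to at least $N/2$. In that case, the conditional probability that no trial is successful is at most $e^{-pN/2}=o(1)$.

*A successful trial passes the test.* In the chart $X_i=1$, the system $f$ differs from $\tilde f+\psi_i/n$ by $n^{-1}\sum_{j\ne i}\psi_jX_j^2$. It is likely that $|\psi_j|\le2\sqrt n$ for all $j$. By (21), this difference and its first and second derivatives at $\hat x$ have Euclidean norms at most

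$$n^{-3/2+o(1)},\qquad n^{-1+o(1)},\qquad n^{-1/2+o(1)}.$$

By (7), the same bounds hold in the norms $|\cdot|_\pm$. They are negligible compared with the quantities in Theorem 2. Hence $f$, in this chart, satisfies (C1) and (C2) at $\hat x$ in the norm $|\cdot|_+$, with

$$\eta=e^{-3w^3+O(w^2)}/\sqrt n,\qquad\gamma=e^{w^3+O(w^2)}\sqrt n,\qquad\gamma\eta=o(1).$$

By Theorem 1, there is a zero $X^*$ within Euclidean distance $2\eta$ of $\hat x$, and the inverse Jacobian there has Euclidean norm at most $n$. Since $4^w=L^{\log4}$, the error after $\lceil w\rceil$ steps of (1) is at most $\exp(-L^{1.3})$.

By (21), $|X_0^*|\ge1/n$. Also $f'(X^*)X^*=0$. So a solution $H$ of $f'(X^*)H=b$ can be replaced by $H-(H_0/X_0^*)X^*$, whose zeroth coordinate vanishes. It follows that the corresponding zero $x^*$ of $F$ satisfies $\|F'(x^*)^{-1}\|\le n^C$. The rescaled point satisfies $|x-x^*|\le n^C\exp(-L^{1.3})$. As it is likely that $\|B\|_F\le n^2$, the test (20) is passed. □

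## 5 Conclusions

For Gaussian quadratic systems over $\mathbb R$ or $\mathbb C$, the semilocal conditions of the fourth-order super-Halley method can be reached and certified in $n^{o(1)}$ steps, with probability tending to one. If a singular value decomposition is counted as $O(n^3)$ operations, the total cost is $n^{3+o(1)}$, for an input of about $n^3/2$ coefficients.

The result is asymptotic. The exponents were chosen to simplify the proofs and are far too large for computation, so no numerical examples are given. The theorem bounds the probability of failure; it does not bound the expected cost of an algorithm that always succeeds. Higher degrees and rounding errors are not treated.
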